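# Lower Bounds for Multiroute Relaxations of Node-weighted Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri, Ene, and Vakilian introduced a multiroute-flow relaxation for node-weighted survivable network design (SNDP) with edge-connectivity requirements. It is exact for a single pair. With maximum requirement $k$, its integrality gap is $O(k\log n)$ in general and $O(k)$ in each fixed proper minor-closed family. We give lower bounds that limit how far these guarantees can be improved. For $3\le\tau\le k$, the gap on graphs of treewidth at most $\tau$ is $\Omega(\tau\log k/\log(\tau\log k))$; in particular, it is $\Omega(k)$ at treewidth $k$. On planar graphs it is $\Omega(\log k)$. On general graphs it reaches $(1-\epsilon)k$ with only $\mathrm{poly}(k/\epsilon)$ nodes. Finally, for all constants $C,\epsilon>0$, it is NP-hard to approximate node-weighted SNDP in general graphs within $(1-\epsilon)k$ when $k=\Theta(\log^C n)$. All the bounds carry over to the prize-collecting problem.

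## 1 Introduction

An instance of node-weighted SNDP is an undirected graph $G=(V,E)$ on $n$ nodes, with weights $w(v)\ge 0$ and integer requirements $r(st)\le k$. We seek a subgraph of least node weight in which each pair $st$ has $r(st)$ edge-disjoint paths. In the prize-collecting version (PC-SNDP), a pair may be left unsatisfied for a penalty. An instance is *rooted* if all pairs with positive requirement share one node, the root. The other nodes of these pairs are the *terminals*.

With edge weights, SNDP has a 2-approximation [10]. With node weights, the threshold is already $\Theta(\log n)$ for $k=1$ [11]. Nutov [14] gave an $O(k\log n)$-approximation, along with a reduction from densest subgraph which suggests that some dependence on $k$ is needed. Chekuri, Ene, and Vakilian [3] obtained the ratio $O(k)$ in planar graphs and other proper minor-closed families.

**The multiroute relaxation:** To handle penalties, the same authors [4] introduced **Multiroute-LP**, in which each pair chooses a distribution over its own integral solutions. They bounded its integrality gap by $O(k\log n)$, and by $O(k)$ in a proper minor-closed family, where the constant depends on the family. Matching polynomial-time ratios for PC-SNDP followed in [15]; see also [8].

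The factor $k$ arises because the analysis pays the full LP value in each of $k$ augmentation phases. One might suspect that this is wasteful. The weaker **Cut-LP** of [4] has gap $\Omega(k)$, and so does the knapsack-cover relaxation of capacitated SNDP [1]. But both examples have a single pair, and there **Multiroute-LP** is exact. We ask whether interaction among pairs brings the factor $k$ back, and how complicated the graph must be for this to happen.

**Our Contribution:** Our main result is that the losses due to treewidth and to connectivity multiply, up to a logarithmic denominator. Recall that graphs of treewidth at most $\tau$ form a minor-closed family that excludes $K_{\tau+2}$.

**Theorem 1.** *For all integers $3\le\tau\le k$, there is a rooted instance with treewidth at most $\tau$ and requirements at most $k$ on which **Multiroute-LP** has integrality gap*
$$\Omega\left(\frac{\tau\log k}{\log(\tau\log k)}\right).$$
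*The implied constant is absolute.*

The same construction rules out a constant gap in planar graphs.

**Theorem 2.** *For every $k\ge1$, there is a rooted planar instance with treewidth at most 3 and requirements at most $k$ on which **Multiroute-LP** has integrality gap at least $\frac14\log_6k$.*

In general graphs the gap approaches $k$ on small instances, and no change of relaxation or algorithm removes the linear dependence unless P = NP.

**Theorem 3.** *Let $0<\epsilon<1$. The following hold for rooted instances in which every terminal has requirement $k$.*

*(a) For every $k$, there is an instance with $\mathrm{poly}(k/\epsilon)$ nodes on which **Multiroute-LP** has integrality gap at least $(1-\epsilon)k$.*

*(b) For fixed $\epsilon$ and every constant $C>0$, it is NP-hard to approximate node-weighted SNDP within $(1-\epsilon)k$ on instances with $k=\Theta(\log^Cn)$.*

Taking $C$ large shows that, unless P = NP, there is no polynomial-time $k^{1-\delta}\log^{O(1)}n$-approximation for any constant $\delta>0$. The running time $n^{O(k)}$ considered in [4] does not help either, unless NP has quasi-polynomial-time algorithms.

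**Discussion, Related Work and Extensions:** Theorem 1 has two ingredients. The first is a gadget of treewidth $O(h)$ in which $h$ terminals with the *same* requirement share the leaves of a tree. Terminal $j$ wants leaves whose paths branch apart at depth $j$. The LP lets all terminals use the same fractional leaves. In an integral solution, the total amount of branching is bounded by the number of leaves bought, so different depths cannot share. The second ingredient is a recursion that adds up the gaps of a gadget over many scales of connectivity without increasing treewidth.

The recursion is closest to the logarithmic gaps of Gholami and Hajiaghayi [9] for cost-distance and priority Steiner tree. They use the alternating attachments of Chuzhoy et al. [5] and a single paid path, an idea they credit to Gupta. Our recursion also has both features. Priorities can be simulated by rapidly growing capacities [1], but our bounds are in terms of $k$, so we must control this growth. The difficulty is that low-capacity routes can be added together, whereas low-priority routes cannot. The guard copies in Section 3 make such combinations expensive.

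Theorem 3 places unit edges between weighted nodes of large capacity, as in Nutov's reduction [14]. Its soundness analysis is an agreement argument of the kind used for Set Cover [7, 12]. Earlier, Chakrabarty et al. [2] proved $2^{\log^{1-\delta}n}$-hardness for the related single-pair capacitated problem, assuming NP has no quasi-polynomial-time algorithms. That result does not give a bound linear in $k$.

Our gaps also hold for the weaker **Cut-LP**. Setting each penalty to $w(V)$ transfers all the results to PC-SNDP and its relaxations. We do not determine the gap for a fixed minor-closed family: for planar graphs it lies between $\Omega(\log k)$ and $O(k)$. Theorems 1 and 2 are not hardness results, and their instances may have size superpolynomial in $k$.

**Organization:** Section 2 describes the gadgets and derives Theorems 1 and 2 from an amplification theorem, which is proved in Section 3. Section 4 proves Theorem 3. Logarithms are in base 2 unless indicated.

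## 2 Integrality gap of Multiroute-LP in graphs of small treewidth

Let $\mathcal P_{st}$ be the collection of tuples of $r(st)$ edge-disjoint $s$-$t$ paths. Write $v\in\bar p$ if some path of the tuple $\bar p$ contains $v$. The relaxation of [4] is as follows, where $st$ ranges over pairs with positive requirement.

**Multiroute-LP**
$$\begin{aligned}
\min\ &\sum_v w(v)x(v)\\
\text{s.t. }&\sum_{\bar p\in\mathcal P_{st}}f(\bar p)=1&&\forall st\\
&\sum_{\bar p\in\mathcal P_{st},\ v\in\bar p}f(\bar p)\le x(v)&&\forall v,\ \forall st\\
&0\le x\le1,\quad f\ge0.
\end{aligned}$$

Thus $x\in[0,1]^V$ is feasible if each pair has a random subgraph that always satisfies that pair and contains each $v$ with probability at most $x(v)$. We set $x=1$ on zero-weight nodes. We may assume that an integral solution is an induced subgraph containing all such nodes. We allow parallel edges, since they can be subdivided by zero-weight nodes.

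**Links and switches.** A *link* of capacity $c$ consists of $c$ parallel edges between two zero-weight nodes. A *switch* between zero-weight nodes $u$ and $v$ is a weighted node joined to each of them by $k$ parallel edges. A solution is then a set of bought switches. No requirement exceeds $k$, so by Menger's theorem we may test feasibility by viewing a switch as an edge $uv$ of capacity $\infty$ if bought and $0$ otherwise. We take this view in Sections 2 and 3.

**Templates.** A *template* $T$ is a network of links and switches with two *poles* $a,b$ and some terminals distinct from the poles. Its switches are divided into $N$ *rungs* and any number of *gateways*. It has parameters $(\rho,W,\gamma,g)$, with $\rho,W$ positive integers, if the following hold.

- **(T1)** The rungs form a path from $a$ to $b$.
- **(T2)** The pole $a$, and a designated end of each rung called its *head*, are joined to $b$ by paths of links.
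- **(T3)** Each rung lies in an $a$-$b$ cut that contains no other switch and whose links have total capacity at most $W$.
- **(T4)** There are values $x(e)\in[0,1]$ on the switches, equal to $\rho/N$ on every rung and summing to at most $\gamma$ over the gateways, with the following property. Each terminal has a random set of switches that always lets it send $\rho$ units of flow to $b$ and contains each $e$ with probability at most $x(e)$.
- **(T5)** Suppose a set $Y$ of gateways is bought and each rung $e$ is given a capacity $c(e)\in[0,\infty]$. If each terminal, separately, can send $\rho$ units to the set $\{a,b\}$, then $|Y|+\sum_e\min\{1,c(e)\}\ge g$.

Let $T^+$ be $T$ with an extra edge $ab$.

**Theorem 4.** *Let $T$ be a template with $N$ rungs and parameters $(\rho,W,\gamma,g)$. Let $\beta=\max\{\rho,2W+2\}$, and let $q\ge1$ be an integer with $qg\le2N$. There is a rooted instance with maximum requirement $\rho\beta^{q-1}$ on which **Multiroute-LP** has integrality gap at least*
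$$\frac{qg}{4\rho+2q\gamma}.$$
*Its treewidth is at most $\max\{2,\mathrm{tw}(T^+)\}$, and it is planar if $T^+$ is planar.*

### 2.1 Two templates

**Lemma 1.** *For every even $N\ge2$, there is a template with $N$ rungs and parameters $(1,2,0,1)$ such that $T^+$ is planar and has treewidth at most 3.*

*Proof.* Take nodes $z_0,\dots,z_N$, rungs $z_iz_{i+1}$, and unit links $z_iz_{i+2}$. The poles are $a=z_0$ and $b=z_N$. The only terminal is $z_1$, and there are no gateways.

Properties (T1) and (T2) hold with the even nodes as heads. The cuts around $\{z_0,\dots,z_i\}$ give (T3). Any one rung joins the odd nodes to the even nodes, so a uniformly random rung gives (T4). The cut around the odd nodes forces $\sum_e c(e)\ge1$, which implies (T5).

To draw $T^+$, place the rungs on a line, with the odd links below it and the even links and $ab$ above it. The bags $\{z_0,z_i,z_{i+1},z_{i+2}\}$ form a path decomposition of width at most 3. ∎

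**Lemma 2.** *For all integers $h,\alpha\ge1$, there is a template with $N=2\alpha^{h+1}$ rungs, with $\mathrm{tw}(T^+)\le3h+4$, and with parameters*
$$\rho=\alpha,\qquad W=2(h+1)\alpha,\qquad\gamma=h,\qquad g=h\alpha/2.$$

*Proof.* The template has three parts.

- The *tree* is a complete $\alpha$-ary tree of unit links. Its leaves are at depth $h+1$ and are numbered $\ell_1,\dots,\ell_L$ from left to right, where $L=\alpha^{h+1}$.
- The *rail* is a path $u_0,\dots,u_L$ of links of capacity $\alpha$, with poles $a=u_0$ and $b=u_L$. The rungs are $u_{i-1}\ell_i$ and $\ell_iu_i$ for $1\le i\le L$.
- For $1\le j\le h$, *spine* $j$ has a node $\hat v$ for each tree node $v$ of depth $j$. These nodes are joined in left-to-right order by links of capacity $\alpha$. A gateway joins each $\hat v$ to $v$. The first node of spine $j$ is the terminal $t_j$.

Properties (T1) and (T2) hold with the heads on the rail.

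*Property (T3).* For the rung $u_{i-1}\ell_i$, put on the side of $a$ the nodes $u_0,\dots,u_{i-1}$, all tree nodes whose leftmost leaf has index less than $i$, and the spine nodes of those tree nodes. For the rung $\ell_iu_i$, replace "less than $i$" by "at most $i$". In both cases no other switch crosses the cut. Every crossing tree link descends from one of the $h+1$ proper ancestors of $\ell_i$. At most one link of each spine and one link of the rail also cross. The total capacity is at most $(h+1)\alpha+h\alpha+\alpha=W$.

*Property (T4).* Terminal $t_j$ chooses a uniformly random node $v$ of depth $j$ and buys its gateway. Below each child of $v$ it chooses a uniformly random leaf, and it buys one of that leaf's two rungs at random. It can then send $\alpha$ units along its spine to $v$, down $\alpha$ edge-disjoint tree paths, and along the rail to $b$. By symmetry each rung is bought with probability $\alpha/N$. The gateway probabilities sum to 1 at each of the $h$ depths.

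*Property (T5).* Identify each gateway with its tree node, and let $Y_j$ be the nodes of $Y$ at depth $j$. Working upward, define $\sigma(v)=\sum_{v'\text{ child of }v}\phi(v')$ for internal nodes $v$, where
$$\phi(v)=\begin{cases}\min\{1,c(e)+c(e')\}&\text{if $v$ is a leaf with rungs }e,e',\\ 1&\text{if }v\in Y,\\ \min\{1,\sigma(v)\}&\text{otherwise.}\end{cases}$$

Fix $j$. Let $Z$ consist of spine $j$, the set $Y_j$, and all tree nodes reachable from $Y_j$ by repeatedly moving to a child with $\phi<1$. Then $Z$ contains $t_j$ and neither pole. The added descendants are not in $Y$, so no bought gateway leaves $Z$.

Let $v'$ be a child of a tree node in $Z$. We claim that the link above $v'$, together with the tree links and rungs below $v'$, contributes exactly $\phi(v')$ to the cut around $Z$. If $\phi(v')=1$, only the link above $v'$ crosses. If $\phi(v')<1$, then $v'\in Z$, and the contribution is that of its two rungs or, by induction, that of its children. Adding the links above the nodes of $Y_j$, we obtain
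$$\alpha\le\sum_{v\in Y_j}\bigl(1+\sigma(v)\bigr).\tag{1}$$

Each tree node has at most one parent, so
$$\sum_{v\text{ internal}}\sigma(v)\le\sum_v\phi(v)\le\sum_{v\text{ leaf}}\phi(v)+|Y|+\sum_{v\text{ internal},\ v\notin Y}\sigma(v).$$
Hence $\sum_{v\in Y}\sigma(v)\le|Y|+\sum_e\min\{1,c(e)\}$. Summing (1) over $j$ gives
$$h\alpha\le2|Y|+\sum_e\min\{1,c(e)\},$$
which implies (T5).

*Treewidth.* Let bag $i$ contain $u_0,u_{i-1},u_i$, the leaf $\ell_i$, its $h+1$ proper ancestors, and the spine nodes of the ancestors of $\ell_i$ and (if $i>1$) of $\ell_{i-1}$. These bags form a path decomposition of $T^+$, and each has at most $3h+5$ nodes. ∎

*Proof of Theorem 2.* Apply Theorem 4 to Lemma 1 with $q=1+\lfloor\log_6k\rfloor$ and $N=2q$. Here $\beta=6$, so the requirements are at most $k$ and the gap is at least $q/4$. ∎

*Proof of Theorem 1.* For $\tau\le6$, use Theorem 2. Otherwise set
$$h=\left\lfloor\frac{\tau-4}3\right\rfloor,\qquad q=\max\left\{1,\left\lfloor\frac{\log k}{\log(10h^2\log k)}\right\rfloor\right\},\qquad\alpha=qh.$$
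Theorem 4 applies to the template of Lemma 2, because $qg=\alpha^2/2\le2N$. The treewidth is at most $3h+4\le\tau$.

If $q=1$, the maximum requirement is $h\le k$. If $q\ge2$, then $q\le\log k$ and $\rho\le\beta\le10h\alpha\le10h^2\log k$. The maximum requirement is then at most $\beta^q\le k$. In either case the gap is at least
$$\frac{qh\alpha/2}{4\alpha+2qh}=\frac{qh}{12}\ge\frac{h\log k}{24\log(10h^2\log k)}.$$
Since $\tau/9\le h\le\tau$, the theorem follows. ∎

## 3 Amplifying the gap of a template

This section proves Theorem 4.

**The construction.** We define networks $S_0,\dots,S_q$, each with a first and a second pole. The network $S_0$ is a single switch of weight 1 between its poles. We call its copies *basic* switches. The network $S_{j+1}$ consists of two parts in series.

- The *guard* is a copy of $S_j$ with all weights multiplied by $1/2$.
- The *body* is a copy of $T$ with all link capacities multiplied by $\beta^j$. Its gateways have weight $1/(2N)$, and its terminals have requirement $\rho\beta^j$. Each rung is replaced by a copy of $S_j$, with weights multiplied by $1/(2N)$ and with its second pole at the head of the rung.

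We identify the second pole of the guard with the pole $a$ of the body. The poles of $S_{j+1}$ are the first pole of the guard and the pole $b$ of the body. Copies keep their own capacities, terminals and requirements. The instance is $S_q$, rooted at its second pole. Its maximum requirement is $\rho\beta^{q-1}$.

Let $S_j^+$ be $S_j$ with an edge between its poles. Then $S_{j+1}^+$ is a subgraph of a graph built from a triangle, $T^+$, and copies of $S_j^+$ by successively gluing along single edges. Such gluing preserves planarity and any common upper bound on treewidth. Adding parallel edges and subdividing edges preserves planarity and any treewidth bound of at least 2. This proves the structural claims of Theorem 4.

**Lemma 3.** *The value of **Multiroute-LP** on $S_q$ is at most $(2\rho+q\gamma)/(2N)$.*

*Proof.* Give each basic switch the value $\rho/N$ and each gateway its value from (T4). The weight multipliers of the copies of $S_j$ in $S_{j+1}$ sum to 1. By induction, the basic switches of $S_j$ have total weight 1, and its gateways have fractional cost at most $j\gamma/(2N)$. This gives the claimed cost.

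For feasibility, consider a terminal $t$ of the template forming the body of some copy of $S_{j+1}$. Sample its set of switches from (T4). Buy the sampled gateways, and buy all basic switches in the copies that replace the sampled rungs. The probability of buying each switch is at most its value. By (T1) and induction, the basic switches of $S_j$ form a path between its poles. Hence $t$ can send $\rho\beta^j$ units to the second pole of its copy of $S_{j+1}$.

By (T2), the second pole of any copy of $S_i$ is joined to the second pole of the enclosing $S_{i+1}$ by a path of links of capacity at least $\beta^i$. For $i\ge j+1$ we have $\beta^i\ge\rho\beta^j$. Edge-connectivity is transitive, so the requirement of $t$ to the root is met. ∎

For the integral bound we show that, even after a network has paid for its own terminals, carrying flow between its poles costs extra. Call a set $X$ of switches of $S_j$ *locally feasible* if it lets each terminal of $S_j$ send its requirement to the set of the two poles. Let
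$$\theta_j=1-\left(1-\frac g{2N}\right)^j,\qquad\text{so that}\qquad\theta_{j+1}=\theta_j+(1-\theta_j)\frac g{2N}.$$

**Lemma 4.** *Let $X$ be locally feasible in $S_j$, and let $c$ be the maximum flow between the poles when $X$ is bought. Then*
$$w(X)\ge\theta_j+(1-\theta_j)\min\{1,c/\beta^j\}.$$

*Proof.* The claim holds for $j=0$. Assume it for $j$, and let $X$ be locally feasible in $S_{j+1}$ with pole-to-pole flow $c$. Each copy of $S_j$ meets the rest of the network only at its poles, so $X$ is locally feasible in every copy.

Let $c(e)$ be the maximum flow between the poles of the copy that replaces rung $e$. For flows between nodes of the template, this copy behaves as an edge of capacity $c(e)$. The flow between the poles of the guard is at least $c$.

Suppose first that $c\ge(W+1)\beta^j$. By (T3), $c(e)\ge c-W\beta^j\ge\beta^j$ for every rung. By induction, $X$ has weight at least 1 in every copy, including the guard, before scaling. Thus $w(X)\ge1$, which suffices.

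Now suppose that $c<(W+1)\beta^j$. Let $Y$ be the bought gateways of the outermost template. Each terminal of this template can send $\rho\beta^j$ units to $\{a,b\}$. Dividing capacities by $\beta^j$ and applying (T5) gives
$$|Y|+\sum_e\min\{1,c(e)/\beta^j\}\ge g.$$
By induction, the weight of $X$ in the body is therefore at least
$$\frac1{2N}\left(|Y|+N\theta_j+(1-\theta_j)\sum_e\min\{1,c(e)/\beta^j\}\right)\ge\frac{\theta_j}2+(1-\theta_j)\frac g{2N}.$$
Adding the inductive bound for the guard yields
$$w(X)\ge\theta_{j+1}+(1-\theta_j)\cdot\tfrac12\min\{1,c/\beta^j\}.$$
Since $\beta\ge2W+2$ and $c<(W+1)\beta^j$, we have $\frac12\min\{1,c/\beta^j\}\ge c/\beta^{j+1}$. Also $1-\theta_j\ge1-\theta_{j+1}\ge 0$. The claim follows. ∎

Every feasible solution of $S_q$ is locally feasible. By Lemma 4 and $qg\le2N$, its weight is at least
$$\theta_q\ge1-e^{-qg/(2N)}\ge\frac{qg}{4N}.$$
Dividing by the bound of Lemma 3 completes the proof of Theorem 4.

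## 4 The factor $k$ in general graphs

Both parts of Theorem 3 use the following graph. There is a set $B$ of weighted *shared* nodes, each joined to the root by $k$ parallel edges. Each terminal $t$ has requirement $k$ and its own set of weighted *option* nodes, each joined to $t$ by $k$ parallel edges. Every option $o$ comes with sets $B(o,1),\dots,B(o,k)\subseteq B$. For each $i$, a *connector* node $(o,i)$ is joined by one edge to $o$ and by one edge to each node of $B(o,i)$. The root, terminals and connectors have weight zero.

A terminal is satisfied if we buy one of its options $o$ and a node from each $B(o,i)$. Given a solution $X$, call a terminal *lucky* if it has an option $o$ such that $X$ meets $B(o,i)$ for at least two indices $i$.

**Lemma 5.** *A feasible solution contains at least $k$ options of every terminal that is not lucky.*

*Proof.* Every path from the terminal to the root uses an edge from one of its bought options $o$ to a connector $(o,i)$ with $X\cap B(o,i)\ne\emptyset$. Each option has at most one such edge. ∎

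In both proofs below we obtain the ratio $(1-\epsilon)k/(1+\epsilon)\ge(1-2\epsilon)k$. Halving $\epsilon$ gives the theorem.

### 4.1 Integrality gap

Let $P$ be a prime with $k^4/\epsilon^3\le P\le2\lceil k^4/\epsilon^3\rceil$. Let $B=\{1,\dots,k\}\times\mathbb F_P$, and give each shared node weight $\epsilon/k$. There is a terminal for each slope $\lambda\in\mathbb F_P$. It has an option $o=(\lambda,\nu)$ of weight $1/P$ for each $\nu\in\mathbb F_P$, with
$$B(o,i)=\{(i,\lambda i+\nu)\}.$$

If a terminal chooses $\nu$ uniformly, it uses each weighted node with probability at most $1/P$. Hence setting $x=1/P$ on all weighted nodes is feasible, at cost $1+\epsilon$.

A feasible solution of weight less than $k$ contains fewer than $k^2/\epsilon$ shared nodes. Two shared nodes with different first coordinates determine one slope. So at most $k^4/\epsilon^2\le\epsilon P$ terminals are lucky. By Lemma 5, the solution has weight at least $(1-\epsilon)k$. The graph has $O(kP^2)$ nodes, which proves Theorem 3(a).

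### 4.2 Hardness of approximation

A *projection game* consists of a bipartite multigraph with sides $U,U'$ and edge set $D$, alphabets $\Sigma,\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in D$. A labeling satisfies $e=uv$, where $u\in U$, if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following theorem of Dinur and Steurer, which builds on [13].

**Theorem 5 ([6]).** *For every constant $C'>0$, given a projection game of size $M$ with alphabets of size at most $M$, it is NP-hard to distinguish value 1 from value at most $(\log M)^{-C'}$.*

**The reduction.** Take such a game with $C'=6C+1$, with no isolated vertices and with $M$ sufficiently large. Put $\delta=(\log M)^{-C'}$ and $k=\lceil\log^CM\rceil\le M$. Choose a prime $P\in[M,2M]$. Let $\mu(v)=\deg(v)/|D|$, so that $\mu$ sums to 1 on each side.

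The shared nodes are the pairs $(u,\sigma)\in U\times\Sigma$, with weight $\epsilon\mu(u)$. There is a terminal $(v,\lambda,\nu)$ for each $v\in U'$ and $\lambda,\nu\in\mathbb F_P$. Number the edges at $v$ from 0. For $1\le i\le k$, associate with this terminal the edge $e_i=u_iv$ whose number is
$$\bigl((\lambda i+\nu)\bmod P\bigr)\bmod\deg(v).$$
The terminal has one option $o$ for each $\sigma'\in\Sigma'$, of weight $\mu(v)/P^2$, with
$$B(o,i)=\{(u_i,\sigma):\pi_{e_i}(\sigma)=\sigma'\}.$$
The construction takes polynomial time and $M\le n\le M^{O(1)}$, so $k=\Theta(\log^Cn)$.

If the game has value 1, buy the shared nodes and options named by a satisfying labeling. This is a feasible solution of weight $1+\epsilon$.

**Lemma 6.** *If the game has value at most $\delta$, every feasible solution $X$ has weight at least $(1-\epsilon)k$.*

*Proof.* We may assume $w(X)<k$. Let $L(u)=\{\sigma:(u,\sigma)\in X\}$, so that $\sum_u\mu(u)|L(u)|<k/\epsilon$. Put $K=4k^2/\epsilon^2$, and call an edge $uv$ *heavy* if $|L(u)|>K$. At most a $k/(\epsilon K)$ fraction of the edges are heavy. Say that two edges $e=uv$ and $e'=u'v$, possibly equal, *agree* if neither is heavy and $\pi_e(L(u))\cap\pi_{e'}(L(u'))\ne\emptyset$.

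Choose $v\in U'$ according to $\mu$, and choose edges $e,e'$ at $v$ independently and uniformly. We claim that they agree with probability at most $K^2\delta$. To see this, label each $u\in U$ by a uniformly random element of $L(u)$. Independently, label each $v\in U'$ by choosing a uniformly random edge $e'=u'v$ and applying $\pi_{e'}$ to a fresh uniformly random element of $L(u')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the agreement probability divided by $K^2$, which proves the claim.

Now choose a terminal by drawing $v$ according to $\mu$ and $\lambda,\nu$ uniformly. Given $v$, the edges $e_1,\dots,e_k$ are pairwise independent. Each equals any fixed edge at $v$ with probability at most $\lceil P/\deg(v)\rceil/P\le2/\deg(v)$. If the terminal is lucky, then some $e_i$ is heavy or two of the $e_i$ agree. Thus the probability that it is lucky is at most
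$$2k\cdot\frac k{\epsilon K}+4\binom k2K^2\delta\le\frac\epsilon2+\frac{32k^6\delta}{\epsilon^4}\le\epsilon$$
for large $M$.

The weight of each option equals the probability of choosing its terminal. Lemma 5 therefore gives $w(X)\ge(1-\epsilon)k$. ∎

Theorem 3(b) follows from Theorem 5 and Lemma 6.
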